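# The Minimax Rate of Endogeneity Tests in Additive Control Function Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much endogeneity can be detected in the nonparametric triangular model, where the control variable is the residual of an unknown first stage. The control function has Hölder smoothness $s\ge1$ in $q$ variables, and the first stage has smoothness $\beta\ge1$ in $d$ variables. Under moment and density bounds, a common support condition and enough smoothness of the structural function, we find the minimax $L_2$ separation rate up to constants. The rate for an observed control variable is attainable if and only if $d/\beta\le 2s+q/2-2$. Beyond this threshold there are two further regimes. In both, the optimal test resolves the control function on a finer scale than that on which the control variable can be estimated. For $d/\beta>4s+q-4$ it compares only observations with neighboring instruments. It then improves by a power of $n$ on every test that, given the structural function, uses the regressors only through the residuals of a bounded, independently estimated first stage.

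*Key words:* Nonparametric Testing; Endogeneity; Control Functions; Generated Regressors; Minimax Rates.

*Journal of Economic Literature Classification:* C12, C14, C26

## 1 Introduction

A standard check for endogeneity, going back to Hausman (1978), is to regress the suspect variable on instruments, add the residual to the equation of interest and test its significance. In the triangular model of Newey, Powell and Vella (1999) the residual enters through an unknown additive component, the control function. Mammen and Sperlich (2010) observed that their smooth backfitting test for an additive component therefore gives a nonparametric test for endogeneity; see also Mammen and Sperlich (2022).

The theory in Mammen and Sperlich (2010) is derived for observed regressors, but the control variable has to be estimated. A powerful test needs a small bandwidth, and the error of a nonparametric first stage can be much larger than this bandwidth. It is then unclear how much power is lost, and whether inserting estimated residuals is the right thing to do.

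We answer these questions for Lipschitz or smoother control functions and first stages, under the conditions in Appendix A. Let the control function have smoothness $s\ge1$ in $q$ variables, and the first stage smoothness $\beta\ge 1$ in $d$ variables. Put
$$\tau=d/\beta,\qquad r_n=n^{-1/(2+\tau)},\qquad \bar r_n=(\log n/n)^{1/(2+\tau)} .$$
The sequences $r_n$ and $\bar r_n$ are the optimal $L_2$ and uniform rates for the first stage (Stone, 1982). We show that the minimax separation rate is $\rho_n=h_n^s$, where
$$h_n=\begin{cases} n^{-2/(4s+q)} & \text{if } 4+2\tau\le 4s+q & \text{(regime I)},\\[2pt] \bar r_n/\log n & \text{if } 4+\tau\le 4s+q<4+2\tau & \text{(regime II)},\\[2pt] r_n^{(4+\tau+d)/(4s+q+d)} & \text{if } 4s+q<4+\tau & \text{(regime III)}.\end{cases}\tag{1}$$

A first stage error changes the phase of each Fourier component of the control function, by an amount that depends on the instruments. The three regimes correspond to three ways of handling this phase.

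(a) In regime I it can be ignored. Plugging in residuals gives the rate for an observed control variable.

(b) In regime II it can be undone on average. This works up to frequencies of order $\log n/\bar r_n$, and no test does better.

(c) In regime III it is best left unknown. The first stage error nearly cancels in the difference of two residuals with neighboring instruments. A test built on such pairs works at a resolution that is finer than $r_n$ by a power of $n$. Tests that keep the residuals and discard the instruments cannot do this (Section 4).

For observed regressors the rate $n^{-2s/(4s+q)}$ is classical, see Ingster and Suslina (2003) and Guerre and Lavergne (2002). Härdle, Sperlich and Spokoiny (2001) and Fan and Jiang (2005) give rate optimal tests for additive components. Estimation with generated regressors is studied by Newey, Powell and Vella (1999), Sperlich (2009), Mammen, Rothe and Schienle (2012), Hahn and Ridder (2013) and Wu, Bonvini, Kennedy, Brand and Xie (2026). The last paper names minimax lower bounds as an open problem. The expansion of Mammen, Rothe and Schienle requires a first stage error of smaller order than the second stage bandwidth, which excludes the resolutions of regimes II and III. Lapenta (2022) gives a bootstrap specification test with generated regressors. Blundell and Horowitz (2007), Breunig and Chen (2024) and Song and Yuan (2026) consider tests in instrumental regression, a different model in which the difficulty is ill-posedness. We know of no earlier minimax analysis of the present testing problem.

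Several of our tools have precedents. Unbiased estimation of an approximating polynomial is due to Lepski, Nemirovski and Spokoiny (1999), see also Cai and Low (2011). We use it in the way deconvolution kernels are used by Fan and Truong (1993). Adding up local power spectra to remove unknown phases is familiar from signal detection (Brady and Creighton, 2000) and multireference alignment (Perry, Weed, Bandeira, Rigollet and Singer, 2019). The structural function is undersmoothed on a separate subsample, as in Newey and Robins (2018). The lower bounds use Ingster's second moment method.

Section 2 introduces the model and the first stage estimators. Section 3 gives the test and the matching lower bound. Section 4 compares the test with two-step procedures, and Section 5 concludes. The assumptions and proofs are in the appendices.

## 2 Estimating the Control Variable

We observe $n$ independent copies of $(Y,X,W)$, with $Y\in\mathbb R$, $X\in\mathbb R^q$ and $W\in[0,1]^d$. The last $p-q\ge0$ coordinates of $W$ are exogenous regressors $Z$, and the others are excluded instruments. We assume the order condition $p\le d$. With $V=(X,Z)\in\mathbb R^p$ the model is
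$$X=g(W)+e,\qquad E[e\mid W]=0,\tag{2}$$
$$Y=m(V)+\lambda(e)+\varepsilon,\qquad E[\varepsilon\mid X,W]=0.\tag{3}$$
The first stage $g$, the structural function $m$ and the control function $\lambda$ are unknown, with Hölder smoothness $\beta$, $\alpha$ and $s$. The laws of the design and of the errors are also unknown. They need not have smooth densities, and both errors may be heteroskedastic.

All preliminary estimators are *cellwise fits*. Divide the unit cube in $\mathbb R^k$, where $k=d$ or $p$, into congruent cells of side $b$. From a subsample of size $n'$ select in each cell the first $\lfloor n'b^k/(2L)\rfloor$ observations that fall into it. Here $L$ is the constant in Appendix A. Fit a polynomial by least squares, in coordinates rescaled to the unit cube. The degree is $\lceil\beta\rceil-1$ for $g$ and $\lceil\alpha\rceil-1$ for $m$. Replace the fit by zero if the normalized Gram matrix has an eigenvalue below a small constant $c_0$.

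We will always have $n'b^k/(\log n)^2\to\infty$. By Chernoff's bound, all cells then contain enough observations with probability tending to one, uniformly over the model. If they do not, the test accepts. In the analysis we may therefore regard every subsample as the beginning of an infinite sequence, and we do so throughout. The observations selected in different cells are then independent samples from the conditional laws given these cells.

Let $\hat g$ be a cellwise fit of $X$ on $W$, called the pilot. Its mesh is $b=1/\lceil r_n^{-1/\beta}\rceil$ in regimes I and III, and $b=1/\lceil \bar r_n^{-1/\beta}\rceil$ in regime II. Put $\hat e=X-\hat g(W)$ and $\delta=\hat g-g$. For each frequency $\nu$,
$$\exp(\mathrm i\nu^Te)=\exp(\mathrm i\nu^T\hat e)\exp(\mathrm i\nu^T\delta(W)).$$

In regime II we need an estimate of the last factor. Fix constants $\kappa\in(0,1]$ and $C_2\ge1$, and set
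$$A=\kappa\log n,\qquad J=\lceil2\log_2A\rceil,\qquad k_j=\lceil C_2A2^{-j/2}\rceil,\quad 0\le j\le J .$$
Take a new subsample with size of order $n$, and assign a share $2^{-j-1}$ of it to level $j$. At this level use the mesh $2^{-j}b$. Divide the observations selected in each cell into $2k_j$ equal groups, dropping any remainder. This gives $2k_j$ independent copies of a fit $\tilde g_j$. Put $\tilde g_{-1}=\hat g$.

For each $j$, form $k_j$ copies $\hat\vartheta_{j1},\dots,\hat\vartheta_{jk_j}$ of $\nu^T(\tilde g_{j-1}-\tilde g_j)(w)$, using no copy of $\tilde g_0,\dots,\tilde g_J$ twice. Define
$$H_\nu(w)=\prod_{j=0}^J\ \sum_{k=0}^{k_j}\frac{\mathrm i^k}{k!}\,\hat\vartheta_{j1}\cdots\hat\vartheta_{jk}.\tag{4}$$

**Theorem 2.1.** *Assume (A1), (A3) and $\beta\ge1$, and let $b=1/\lceil\bar r_n^{-1/\beta}\rceil$. Fix a pilot with $\sup|\delta|\le C_1\bar r_n$. For each $\epsilon_0\in(0,1)$ there are constants $C_2$ and $C$, not depending on $\kappa$, such that for all large $n$, all $w$ and all $|\nu|\le\kappa\log n/\bar r_n$,*
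$$\big|EH_\nu(w)-\exp(\mathrm i\nu^T\delta(w))\big|\le\epsilon_0,\qquad E|H_\nu(w)|^2\le n^{C\kappa}.$$
*The restrictions of $H_\nu$ to different pilot cells are independent.*

The phase $\nu^T\delta(w)$ may be of order $\log n$, and $H_\nu(w)$ need not be consistent. It is useful because its error averages out over the cells.

## 3 Testing in Additive Control Function Models

We measure endogeneity on a fixed window, by
$$\|\lambda\|_*^2=\min_{c\in\mathbb R}\int_{[-1,1]^q}\{\lambda(t)-c\}^2dt .$$
Within the model given by (2), (3) and (A1)–(A3) we test
$$H_0:\ \lambda\text{ is constant}\qquad\text{against}\qquad H_1(\rho):\ \|\lambda\|_*\ge\rho .$$
The risk of a test $\varphi$ is
$$\mathcal R_n(\varphi,\rho)=\sup_{H_0}E\varphi+\sup_{H_1(\rho)}E(1-\varphi).$$

Split the sample into seven parts of size $n_0=\lfloor n/7\rfloor$. The first part gives the pilot. Fix an integer $k_*\ge s+6+2\tau$ and define the trimming weight
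$$a=\chi(\hat e)\,1\{V\in[0,1]^p\},\qquad \chi(t)=\prod_{j=1}^q(1-t_j^2/4)_+^{k_*}.$$
On the second part compute a cellwise fit $\hat\mu$ of $Y$ on $V$, with least squares weights $a^2$ and a mesh $b_V$ such that $nb_V^p\asymp(\log n)^3$. This is the fit under the hypothesis.

Next choose functions $H_{\nu l}$, $l=1,\dots,K$, as follows.

1. In regime I, $K=1$ and $H_{\nu1}=1$.
2. In regime II, $K=1$ and $H_{\nu1}$ is given by (4), computed on the third part.
3. In regime III, cut each pilot cell into $\lceil r_n/h_n\rceil^d$ congruent cubes. Call all these cubes $B_1,\dots,B_K$ and put $H_{\nu l}=\sqrt K\,1_{B_l}$.

On the fourth part compute, for $\nu\in\mathbb Z^q$ with $|\nu|\le\omega:=\kappa/h_n$,
$$\hat\theta_{\nu l}=\frac1{n_0}\sum_ia_i\{Y_i-\hat\mu(V_i)\}\exp(\mathrm i\nu^T\hat e_i)\,H_{\nu l}(W_i).$$
The last three parts give, with the same pilot, a second copy $\hat\theta'$. The test statistic is
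$$T_n=\operatorname{Re}\sum_{|\nu|\le\omega}\sum_{l=1}^K\hat\theta_{\nu l}\overline{\hat\theta'_{\nu l}} .\tag{5}$$
In regime III, $T_n$ is a sum over pairs with $W_i$ and $W_j$ in the same small cube, and the exponentials involve only $\hat e_i-\hat e_j$.

**Theorem 3.1.** *Assume (A1)–(A4). For every $\eta>0$ there are constants $\kappa$, $C_2$, $t$ and $C$ such that the test $\varphi_n=1\{T_n>t\rho_n^2\}$ satisfies*
$$\limsup_{n\to\infty}\mathcal R_n(\varphi_n,C\rho_n)\le\eta .$$

**Theorem 3.2.** *Let $s,\beta\ge1$, and let the constant $L$ in (A1)–(A3) be sufficiently large. For every $\eta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_\varphi\mathcal R_n(\varphi,c\rho_n)\ge1-\eta ,$$
*where the infimum runs over all tests. This remains true in a submodel where $m=0$, $Y$ is binary, and $W$ and $e$ are independent with known laws.*

**Corollary 3.1.** *Under (A1)–(A4) with $L$ sufficiently large, the minimax separation rate is $\rho_n=h_n^s$. If $\alpha\ge p/2$, the rate when $g$ is disclosed is $n^{-2s/(4s+q)}$. The two rates agree if $d/\beta\le2s+q/2-2$, and otherwise they differ by at least a power of $n$.*

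By the last sentence of Theorem 3.2, the loss in regimes II and III is caused by the generated regressor alone. In both regimes $h_n=o(r_n)$.

## 4 A Comparison with Two-Step Tests

We now consider an idealized form of the usual procedure. An estimate $\hat g$, bounded by a fixed constant, is computed in any way from an additional independent sample of $n$ pairs $(X,W)$. The true $m$ is supplied. A *two-step test* is any function of the additional sample and of the pairs
$$\big(Y_i-m(V_i),\ X_i-\hat g(W_i)\big),\qquad i=1,\dots,n.$$
This includes the oracle, split sample version of the $L_2$ statistic of Mammen and Sperlich (2010), with any bandwidths and any undersmoothing of the first stage.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2 there is $c>0$ such that every sequence of two-step tests satisfies*
$$\liminf_{n\to\infty}\mathcal R_n\big(\varphi_n,c(\bar r_n/\log n)^s\big)\ge1 .$$

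In regime III the exponent of $r_n$ in (1) exceeds one. Hence all two-step tests lose a power of $n$ there. Table 1 shows the exponents for one endogenous regressor and a twice differentiable first stage. For a Lipschitz control function, regime III begins with three instruments.

| | $d=1$ | $2$ | $3$ | $5$ | $8$ | $12$ |
|---|---|---|---|---|---|---|
| $s=1$, minimax | .400 | .333 | .304 | .256 | .205 | .162 |
| $s=1$, two-step, at most | .400 | .333 | .286 | .222 | .167 | .125 |
| $s=2$, minimax | .444 | .444 | .444 | .444 | .333 | .262 |
| $s=2$, two-step, at most | .444 | .444 | .444 | .444 | .333 | .250 |

Table 1: Exponents $x$ of the separation rate $n^{-x}$, ignoring logarithms, for $q=1$ and $\beta=2$.

## 5 Conclusions

For $s,\beta\ge1$ and under the conditions of Appendix A, we have found the exact order of the smallest detectable endogeneity in the additive control function model. Testing the significance of an estimated residual is rate optimal when the first stage is smooth enough. Otherwise power is necessarily lost, but less than the first stage error suggests. When $d/\beta>4s+q-4$, the instruments have to be used again in the second stage.

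Our test is tuned to known smoothness classes, and its critical value comes from a moment bound. We have not treated adaptation, sharp constants or bootstrap calibration. The cases $s<1$ and $\beta<1$ are also left open.

## A Assumptions

The ball $C^t(L)$ consists of the functions whose derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder continuous with exponent $t-\lceil t\rceil+1$ and constant $L$.

**(A1)** The density of $W$ lies between $1/L$ and $L$ on $[0,1]^d$. Given $W$, the vector $e$ has a density bounded by $L$, and $E[\exp|e|\mid W]\le L$. Further, $E[\varepsilon^2\mid X,W]\le L$.

**(A2)** On $[0,1]^p\times[-2,2]^q$ the law of $(V,e)$ is at least $1/L$ times Lebesgue measure.

**(A3)** The coordinates of $g$ are in $C^\beta(L)$ on $[0,1]^d$. Further, $m\in C^\alpha(L)$ on $[0,1]^p$ and $\lambda\in C^s(L)$ on $[-3,3]^q$.

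**(A4)** We have $s\ge1$, $\beta\ge1$ and $\alpha/p>\lim_n\log(1/\rho_n)/\log n$. The last inequality holds whenever $\alpha\ge p/2$.

Condition (A2) expresses the relevance of the instruments and identifies $\|\lambda\|_*$. No smoothness is required of $m$ and $\lambda$ outside the stated windows. In particular, linear control functions with Gaussian errors are allowed.

## B Proofs

Constants $c,C$ depend only on the parameters of the model and on constants fixed earlier. All $o(\cdot)$ terms are uniform over the model.

### B.1 Proof of Theorem 2.1

We begin with standard facts on a single cell with $N\ge(\log n)^2$ observations. Let $t_i$ be their rescaled locations, $a_i^2\le1$ their weights and $O_i$ their responses. Let $\Pi$ be the vector of monomials, and put $\hat G=N^{-1}\sum_ia_i^2\Pi(t_i)\Pi(t_i)^T$.

Suppose that $E\hat G\succeq2c_0I$. By Hoeffding's inequality, $\hat G\succeq c_0I$ except with probability $C\exp(-cN)$, which is smaller than any power of $n$. On this event the fit $\hat P$ satisfies, for every polynomial $P$ of the degree used,
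$$\hat P-P=\Pi^T\hat G^{-1}\frac1N\sum_ia_i^2\Pi(t_i)\{O_i-P(t_i)\}.\tag{6}$$

For the first stage $a_i=1$, and (A1) gives the bound on $E\hat G$. For a cell $Q$ of side $b'\ge1/n$ put $\|f\|_Q=\sup_Q|f|+b'\operatorname{Lip}_Q(f)$. Since $\beta\ge1$, the Taylor polynomial $P$ of $g$ satisfies $\|g-P\|_Q\le Cb'^\beta$. Insert it in (6) and use $E[e\mid W]=0$. This gives
$$\sup_Q|E\hat P-g|\le Cb'^\beta,\qquad E\|\hat P-g\|_Q^2\le C(b'^{2\beta}+1/N).\tag{7}$$
By Bernstein's inequality, except with probability $Cn^{-2}$,
$$\|\hat P-g\|_Q\le C\big(b'^\beta+\sqrt{\log n/N}\big).\tag{8}$$

We turn to the mean of $H_\nu(w)$. Let $\vartheta_j=E\hat\vartheta_{j1}$. From (7), $|\nu|\le A/\bar r_n$ and $\beta\ge1$ we get
$$|\vartheta_j|\le C_3A2^{-j},\qquad\Big|\sum_{j=0}^J\vartheta_j-\nu^T\delta(w)\Big|\le C_3A2^{-J}\to0,$$
where $C_3$ depends on neither $C_2$ nor $\kappa$. All $\hat\vartheta_{jl}$ are independent. So the $j$th factor in (4) has as its mean the Taylor polynomial of degree $k_j$ of $\exp(\mathrm i\vartheta_j)$. For $C_2\ge3C_3$ the Taylor error is at most
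$$\{3|\vartheta_j|/(k_j+1)\}^{k_j+1}\le(3C_3/C_2)2^{-j/2}.$$
These errors sum to at most $11C_3/C_2$. The bias of $H_\nu(w)$ is therefore at most $\exp(11C_3/C_2)-1+o(1)$. We fix $C_2$ so that this is below $\epsilon_0$.

For the second moment, note that $k_j\le3C_2A2^{-j/2}$ for $j\le J$, and that $nb^d\asymp\log n/\bar r_n^2$. Each copy of $\tilde g_j$ thus uses
$$N_j\asymp2^{-j(d+1)}nb^d/k_j\ge c\,2^{-j(d+1)}\bar r_n^{-2}$$
observations per cell, with $c$ free of $\kappa$. This is at least a positive power of $n$. By (7), $(E\hat\vartheta_{jl}^2)^{1/2}\le CA2^{jd}$. By Minkowski's inequality, the $L_2$ norm of the $j$th factor is at most
$$\sum_{k\le k_j}\frac{(CA2^{jd})^k}{k!}\le2^{j(d+1)k_j}\exp(CA2^{-j}).$$
The factors are independent and $\sum_jjk_j\le CA$. Hence $E|H_\nu(w)|^2\le\exp(CA)=n^{C\kappa}$.

Finally, on a pilot cell $H_\nu$ depends only on observations selected inside that cell. This gives the independence. ∎

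### B.2 Proof of Theorem 3.1

*Step 1: the pilot.* Put $c_1=1/(3+\tau)$. By (7), (8) and Markov's inequality there is $C_1$ such that, for large $n$, the following hold with probability at least $1-\eta/4$:

- $\sup|\delta|\le n^{-c_1}$;
- $\sum_QP(W\in Q)\|\delta\|_Q^2\le C_1r_n^2$ in regimes I and III;
- $\sup|\delta|\le C_1\bar r_n$ in regime II.

Fix such a pilot. Write $\|\cdot\|$ for the $L_2$ norm under the law $P$ of $(X,W)$, and put $\iota=1\{a>0\}$. Where $\iota=1$, both $e$ and $\hat e$ lie in $[-3,3]^q$.

The function $\chi$ is the $k_*$th power of a Lipschitz function. Distinguishing whether that function is above or below $n^{-c_1/2}$ at $e$, we obtain
$$|\chi(\hat e)-\chi(e)|\le Cn^{-c_1/2}\chi(e)+C/n.\tag{9}$$
By (A1) and Parseval's identity on $[-\pi,\pi]^q$, for any coefficients $z_\nu$,
$$E\Big[\iota\Big|\sum_\nu z_\nu\exp(\mathrm i\nu^T\hat e)\Big|^2\,\Big|\,W=w\Big]\le C\sum_\nu|z_\nu|^2.\tag{10}$$

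*Step 2: the structural function.* Let $\Lambda^2=\min_c\int\chi^2(\lambda-c)^2dt$. The minimizing constant is bounded by $L$, and we move it from $\lambda$ to $m$. Then $\lambda=0$ under $H_0$, and in general $\Lambda\ge c\|\lambda\|_*$. Put $F=\chi\lambda$, so that $\int F^2=\Lambda^2$. By (9),
$$\|a\lambda(e)-\iota F(e)\|\le o(\Lambda)+C/n,\qquad\|a\lambda(e)\|\le C(\Lambda+1/n).\tag{11}$$

By (A1) the density of $V$ is at most $L^2$. Together with (A2) and (9), this gives $E\hat G\succeq2c_0I$ on each cell of $\hat\mu$, if $c_0$ is small. Let $\mu_\lambda$ minimize $\|a\{\lambda(e)-\mu(V)\}\|$ over the cellwise polynomials $\mu$. The bound on $E\hat G$ shows that $\mu_\lambda$ is uniformly bounded.

Put $R=a\{\lambda(e)-\mu_\lambda(V)\}$. By (A2),
$$E\big[1\{V\in[0,1]^p\}\chi(e)^2\{\lambda(e)-\mu_\lambda(V)\}^2\big]\ge\Lambda^2/L .$$
From this, (9), (11) and the definition of $\mu_\lambda$,
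$$c\Lambda-C/n\le\|R\|\le C(\Lambda+1/n),\qquad\int R\,a\lambda(e)\,dP=\|R\|^2.\tag{12}$$

On a cell $Q$ apply (6) with the polynomial $P_m+\mu_\lambda$, where $P_m$ is the Taylor polynomial of $m$. We have
$$a^2(Y-P_m-\mu_\lambda)=a^2(m-P_m)+a^2\varepsilon+aR .$$
The first term is $O(b_V^\alpha)$, which is $o(\rho_n)$ by (A4). The second has mean zero given the covariates. By the normal equations, $\Pi\,aR$ has mean zero on the cell. With $N\asymp(\log n)^3$ we conclude that
$$\sup_Q|E\hat\mu-m-\mu_\lambda|\le Cb_V^\alpha+C\{E[R^2\mid V\in Q]/N\}^{1/2},\qquad E\sup_Q|\hat\mu-E\hat\mu|^2\le C/N .$$
Hence $\bar R=a\{m(V)+\lambda(e)-(E\hat\mu)(V)\}$ satisfies
$$\|\bar R-R\|=o(\Lambda+\rho_n).\tag{13}$$
The cells are independent and have probability at most $CN/n$. By the Cauchy–Schwarz inequality, for any fixed function $u$ of $(X,W)$,
$$\operatorname{Var}\Big(\int a\hat\mu u\,dP\Big)\le\sum_Q\frac CN\Big(\int_{V\in Q}a|u|\,dP\Big)^2\le\frac Cn\|\iota u\|^2.\tag{14}$$

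*Step 3: the functions $H_{\nu l}$.* Write $\bar H_{\nu l}=EH_{\nu l}$. Given $\epsilon_0\in(0,1)$, we claim that $C_2$ and $\kappa$ can be chosen with the following properties. There is $B=B_n$ such that for all $|\nu|\le\omega$ and $z\in\mathbb C^K$,
$$E\Big\|\sum_lz_lH_{\nu l}\Big\|^2\le B|z|^2,\qquad\Big\|\sum_lz_l\bar H_{\nu l}\Big\|^2\le C|z|^2,\qquad\frac{B\sqrt{K\omega^q}}n\le C\rho_n^2.\tag{15}$$
Moreover, there are unit vectors $z^\nu$ with
$$\Big\|\sum_lz_l^\nu\bar H_{\nu l}-\exp(\mathrm i\nu^T\delta)\Big\|\le\epsilon_0.\tag{16}$$

In regime I take $B=1$ and $z^\nu=1$. Here $h_n\ge r_n$, so the left side of (16) is at most $\omega\|\delta\|\le\kappa\sqrt{C_1}$. Also $h_n^{-q/2}/n=\rho_n^2$.

In regime II take $z^\nu=1$ and apply Theorem 2.1, with $B=n^{C\kappa}$. Since $4s+q<4+2\tau$, the ratio $h_n^{-q/2}/(n\rho_n^2)$ is bounded by a negative power of $n$. So for small $\kappa$ we have (15), and also $Bb^d\to0$.

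In regime III take $B=L$ and $z^\nu_l=K^{-1/2}\exp(\mathrm i\nu^T\delta(w_l))$, where $w_l$ is the center of $B_l$. The cubes have side at most $bh_n/r_n$. On a pilot cell $Q$ the difference in (16) is therefore at most $\sqrt d\,\kappa\|\delta\|_Q/r_n$, and its norm is at most $\kappa\sqrt{dC_1}$. Since $n=r_n^{-2-\tau}$, $b^d\asymp r_n^\tau$ and $h_n\le r_n$,
$$Kh_n^{-q}/n^2\asymp r_n^{4+\tau+d}h_n^{-q-d}=h_n^{4s}.\tag{17}$$
This proves the claim.

*Step 4: the mean.* Let $\theta=E\hat\theta$, so that
$$\theta_{\nu l}=\int\bar R\exp(\mathrm i\nu^T\hat e)\bar H_{\nu l}\,dP .$$
By (10), (15) and duality, $|\theta|\le C\|\bar R\|$. Under $H_0$ this is $o(\rho_n)$.

Under the alternative, let $F_\nu$ be the Fourier coefficients of $F$ on $[-\pi,\pi]^q$. The function $F$ has bounded $C^s$ norm and is supported in $[-2,2]^q$. Thus $\sum_\nu|F_\nu|^2\le\Lambda^2$, and Jackson's theorem gives $\sum_{|\nu|>\omega}|F_\nu|^2\le C\omega^{-2s}$. Put
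$$u=\iota\sum_{|\nu|\le\omega}F_\nu\exp(\mathrm i\nu^T\hat e)\sum_lz^\nu_l\bar H_{\nu l}(W).$$
By (10), (11) and (16),
$$\|u-a\lambda(e)\|\le C\epsilon_0\Lambda+C\omega^{-s}+o(\Lambda)+C/n.$$
The constants here and in (12) do not depend on $\epsilon_0$ or $\kappa$. Fix $\epsilon_0$ small, and then $C_2$ and $\kappa$ as in Step 3. If $\Lambda/\rho_n$ exceeds a large constant, (12) and (13) give
$$\Lambda|\theta|\ge\Big|\int\bar Ru\,dP\Big|\ge\|R\|^2-\|R\|\,\|u-a\lambda(e)\|-\|\bar R-R\|\,\|u\|\ge c\Lambda^2 .$$
Thus $|\theta|\ge c\Lambda$.

*Step 5: the variance.* Write the Hermitian covariance matrix of $\hat\theta$ as $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1=E\operatorname{Cov}(\hat\theta\mid H)$ and $\Sigma_2=\operatorname{Cov}(E[\hat\theta\mid H])$.

Let $u_z=\sum z_{\nu l}\exp(\mathrm i\nu^T\hat e)H_{\nu l}$. Where $a>0$ we have $E[\{Y-\hat\mu(V)\}^2\mid X,W]\le C$. Conditioning on $\hat\mu$ and using (14), we get
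$$\operatorname{Var}\Big(\sum z_{\nu l}\hat\theta_{\nu l}\,\Big|\,H\Big)\le C\|\iota u_z\|^2/n .$$
By (10) and (15), $\Sigma_1$ has operator norm at most $CB/n$. Its dimension is at most $CK\omega^q$, so its Frobenius norm satisfies $\|\Sigma_1\|_F\le C\rho_n^2$.

The matrix $\Sigma_2$ vanishes except in regime II. There, put $\bar R_\nu(w)=E[\bar R\exp(\mathrm i\nu^T\hat e)\mid W=w]$. The dual form of (10) gives $\sum_\nu\|\bar R_\nu\|^2\le C\|\bar R\|^2$. By the independence in Theorem 2.1,
$$\operatorname{tr}\Sigma_2=\sum_\nu\sum_Q\operatorname{Var}\Big(\int_{W\in Q}\bar R_\nu H_\nu\,dP\Big)\le CBb^d\sum_\nu\|\bar R_\nu\|^2=o(\Lambda^2+\rho_n^2).$$
In every regime, then, $\|\Sigma\|_F\le C\rho_n^2+o(\Lambda^2)$. Since $\hat\theta$ and $\hat\theta'$ are independent given the pilot,
$$ET_n=|\theta|^2,\qquad\operatorname{Var}T_n\le2\|\Sigma\|_F|\theta|^2+\|\Sigma\|_F^2 .$$

Under $H_0$ we have $ET_n^2\le C\rho_n^4$, so the test rejects with probability at most $\eta/4$ if $t$ is large. Under the alternative we have $ET_n\ge c\Lambda^2$ and $\operatorname{Var}T_n/(ET_n)^2\le C\rho_n^2/\Lambda^2+o(1)$. By Chebyshev's inequality, the test accepts with probability at most $\eta/4$ once $\|\lambda\|_*/\rho_n$ exceeds a large constant. Adding the exceptional probability of Step 1 to both errors completes the proof. ∎

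### B.3 Proof of Theorem 3.2

*Step 1: a submodel.* Let $W$ be uniform. Let $e=\zeta+U$, where $\zeta\sim N(0,I_q)$, $U$ is uniform on $[-1,1]^q$, and $W,\zeta,U$ are independent. Let $m=0$, and let $Y\in\{-1,1\}$ have conditional mean $\lambda(e)$. Then (A1) holds for large $L$.

Let $\phi\ge0$ be a centered tensor product B-spline on $\mathbb R^d$ with $\lceil\beta\rceil$ continuous derivatives. It has compact support and satisfies $\sum_{k\in\mathbb Z^d}\phi(x-k)=1$ and $\sum_kk\phi(x-k)=x$. Only boundedly many terms are nonzero on a unit cube. Hence for $x,x'$ in the same unit cube,
$$\max_k\phi(x-k)\ge c,\qquad\max_k|\phi(x-k)-\phi(x'-k)|\ge c|x-x'|.\tag{18}$$

Under both hypotheses we draw
$$g(w)=g_0(w)+\sigma\sum_k\xi_k\phi(w/b-k),\qquad g_0(w)=(10w_j-5)_{j\le q}.$$
Here $b$ is the pilot mesh of the regime, and the sum runs over the $O(b^{-d})$ terms that do not vanish on $[0,1]^d$. The vectors $\xi_k\in\mathbb R^q$ are i.i.d. With a small constant $c_2$ we choose:

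- in regime I, $\sigma=0$;
- in regime II, $\sigma=c_2\bar r_n/\sqrt{\log n}$ and $\xi_k\sim N(0,I_q)$;
- in regime III, $\sigma=c_2r_n$ and $\xi_k$ with a fixed $C^\infty$ density supported in the unit ball.

In all cases $n\sigma^2b^d\le Cc_2^2$. With probability tending to one, $\sigma\max_k|\xi_k|\le Cc_2b^\beta$, and then $g-g_0\in C^\beta(Cc_2)$. For small $c_2$, the function $g-g_0$ is then bounded by one and has Lipschitz constant at most one.

To verify (A2), fix $w_{q+1},\dots,w_d$. As a function of the first $q$ coordinates, $g$ has Lipschitz constant at most 11. By the contraction principle its image contains $[-3,3]^q$. So the law of $(g(W),Z)$ is at least $11^{-q}$ times Lebesgue measure on $[-3,3]^q\times[0,1]^{p-q}$. Since $e$ is independent of $W$ and has a positive continuous density, (A2) holds for large $L$.

*Step 2: the control function.* Let $\psi\not\equiv0$ be an even $C^\infty$ function on $\mathbb R^q$ with values in $[0,1]$ and support in $\{1/8\le|x|\le1/4\}$. Put
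$$M=\lceil C_4/h_n\rceil,\qquad D=M^q,\qquad\rho=\epsilon_1\rho_n .$$
The constant $C_4\ge1$ is fixed in Step 4, and $\epsilon_1$ is chosen small afterwards.

Let $z_k$, $k\in\{0,\dots,M-1\}^q$, be independent random signs, extended periodically to $\mathbb Z^q$. Put $\hat z_\nu=D^{-1/2}\sum_kz_k\exp(-2\pi\mathrm i\nu^Tk/M)$, where the sum runs over one period. Under the alternative we draw, independently of $g$,
$$\lambda(t)=\frac\rho{\sqrt D}\sum_{\nu\in\mathbb Z^q}\psi(\nu/M)\hat z_\nu\exp(\pi\mathrm i\nu^Tt)=\rho\sum_{k\in\mathbb Z^q}z_k\check\psi(Mt/2-k).$$
Here $\check\psi(x)=\int\psi(y)\exp(2\pi\mathrm ix^Ty)dy$, and the second equality is Poisson's summation formula. Since $\check\psi$ is a real Schwartz function, $|\lambda|\le C\rho$ and $\lambda\in C^s(C\rho M^s)$. So (A3) holds for small $\epsilon_1$.

The frequencies that occur are distinct modulo $M$. Over these frequencies the $\hat z_\nu$ are orthonormal random variables, and $\sum_\nu|\hat z_\nu|^2\le D$.

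We have $\|\lambda\|_*^2=2^q\rho^2z^T\Omega z/D$, where the symmetric matrix $\Omega$ has eigenvalues in $[0,1]$ and trace $\sum_\nu\psi(\nu/M)^2\ge cD$. The variance of $z^T\Omega z$ is at most $2D$. Hence $\|\lambda\|_*\ge c\rho$ with probability tending to one. It remains to show that the two mixtures are close in total variation.

For an independent copy $\lambda'$ with signs $z'$, define
$$\Gamma(u)=2^{-q}\int_{[-1,1]^q}\lambda(t)\lambda'(t+u)\,dt=\sum_\nu\gamma_\nu\exp(\pi\mathrm i\nu^Tu).$$
Then
$$\gamma_\nu=\rho^2D^{-1}\psi(\nu/M)^2\,\overline{\hat z_\nu}\,\hat z'_\nu,\qquad\sum_\nu|\gamma_\nu|\le\rho^2 .\tag{19}$$

*Step 3: the information in the first stage.* The posterior of $g$ depends on the whole design. We reveal additional variables that make it a product measure.

Let $\Psi$ be the matrix with entries $\sigma\phi(W_i/b-k)$. Its row sums equal $\sigma$. With probability tending to one, its column sums are at most $C\sigma nb^d$. Its squared operator norm is then at most $Cc_2^2\le1$.

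Let $G$ and $\zeta'$ be independent standard Gaussian matrices, and put $S=\xi+G$. With the observations stacked as rows, generate
$$X=g_0(W)+\Psi S+(I-\Psi\Psi^T)_+^{1/2}\zeta'+U .\tag{20}$$
If $\Psi$ has norm at most one, then given $(W,\xi)$ the matrix $X-g(W)-U=\Psi G+(I-\Psi\Psi^T)^{1/2}\zeta'$ is standard Gaussian. Using (20) therefore changes each mixture by $o(1)$ in total variation.

We reveal $\mathcal D=(W,S,\zeta',U)$, which determines $X$. Given $\mathcal D$, the $\xi_k$ are independent, with their conditional laws given $S_k$. The likelihood ratio of $(\mathcal D,Y)$ is
$$\mathcal L=E_{\lambda,\ g\mid S}\prod_{i=1}^n\{1+Y_i\lambda(X_i-g(W_i))\}.$$

Let $g,g'$ be conditionally independent copies given $S$, and put $\Delta=g-g'$. Under $H_0$ the $Y_i$ are independent signs, so
$$E_0\mathcal L^2=E\prod_{i=1}^n\big\{1+\lambda(X_i-g(W_i))\,\lambda'(X_i-g'(W_i))\big\}.$$
Each $U_i$ is uniform over a period of $\lambda$ and $\lambda'$. Integrating over $U$ turns the $i$th factor into $1+\Gamma(\Delta(W_i))$. The design $W$ is independent of $(\Delta,\Gamma)$, and we integrate over it next. This gives
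$$E_0\mathcal L^2=E\Big(1+\int\Gamma(\Delta(w))dw\Big)^n\le E\exp\Big(n\int\Gamma(\Delta(w))dw\Big).\tag{21}$$

In regime I we have $\Delta=0$ and $\Gamma(0)=\rho^2z^T\Omega z'/D$. The right side of (21) is then at most $\exp\{n^2\rho^4/(2D)\}\le\exp(\epsilon_1^4)$. From now on we consider regimes II and III.

*Step 4: the random phases.* The differences $\xi_k-\xi'_k$ are i.i.d., with characteristic function
$$\Theta(u)=E\big|E[\exp(\mathrm iu^T\xi_k)\mid S_k]\big|^2 .$$
In regime II, $\Theta(u)=\exp(-|u|^2/2)$. In regime III the posterior density is supported in the unit ball, and its derivatives of order $j$ are bounded by $C_j(1+|S_k|)^j\exp(2|S_k|)$. Integration by parts gives $\Theta(u)\le C_j(1+|u|)^{-j}$ for every $j$.

All frequencies in (19) satisfy $|\nu|\ge M/8$. By the first part of (18), for large $n$,
$$|E\exp(\pi\mathrm i\nu^T\Delta(w))|\le\sup_{|u|\ge c\sigma M}\Theta(u)\le1/n .\tag{22}$$
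In regime II the last step holds because $\sigma M\ge c_2C_4\sqrt{\log n}$ and we take $C_4$ large. In regime III it holds because $\sigma M$ grows like a power of $n$.

Let $Q$ run over the cells of side $b$, and put
$$v=\max_\nu\sum_QE\Big|\int_Q\exp(\pi\mathrm i\nu^T\Delta(w))dw\Big|^2 ,$$
where the maximum is over the same frequencies. We claim that
$$n^2\rho^4v/D\le C\epsilon_1^4.\tag{23}$$

In regime II use the trivial bound $v\le b^d$. Since $n=\bar r_n^{-2-\tau}\log n$ and $4s+q\ge4+\tau$,
$$n^2h_n^{4s+q}b^d\asymp\bar r_n^{\,4s+q-4-\tau}(\log n)^{2-4s-q}\to0 .$$

In regime III the second part of (18) gives, for $w,w'\in Q$,
$$\big|E\exp\big(\pi\mathrm i\nu^T\{\Delta(w)-\Delta(w')\}\big)\big|\le C(1+\sigma M|w-w'|/b)^{-d-1}.$$
Integrating, we get $v\le C\{b/(\sigma M)\}^d\le C/K$. Now (23) follows from (17).

*Step 5: the exponential moment.* Put $\Xi_Q=n\int_Q\Gamma(\Delta(w))dw$. Then $|\Xi_Q|\le nb^d\rho^2$. Because $s\ge1$, this bound is at most $C/\log n$ in regime II and at most $C(h_n/r_n)^2$ in regime III. It therefore tends to zero.

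Since $\phi$ has compact support, the cells can be divided into a bounded number $J_0$ of classes such that, given $z$ and $z'$, the $\Xi_Q$ in each class are independent. Apply Hölder's inequality to the classes, and use $\exp(x)\le1+x+x^2$ for $|x|\le1$. This gives
$$E_\Delta\exp\Big(\sum_Q\Xi_Q\Big)\le\exp\Big(\sum_QE_\Delta\Xi_Q+J_0\sum_QE_\Delta\Xi_Q^2\Big).$$

By (19) and (22), the first sum is at most $\rho^2$. For fixed $z$, the second term is a nonnegative definite quadratic form $z'^TA_zz'$. Its trace is its mean over $z'$. By the orthonormality of the $\hat z'_\nu$ and (23),
$$\operatorname{tr}A_z\le J_0n^2\rho^4D^{-2}\,v\sum_\nu|\hat z_\nu|^2\le C\epsilon_1^4 .$$
Let $x$ be a standard Gaussian vector. If $\operatorname{tr}A_z\le1/4$, then
$$E_{z'}\exp(z'^TA_zz')=E_{z',x}\exp(\sqrt2\,x^TA_z^{1/2}z')\le E_x\exp(x^TA_zx)\le\exp(2\operatorname{tr}A_z).$$

In all three regimes we have shown that $E_0\mathcal L^2\le\exp\{C\epsilon_1^4+o(1)\}$. The total variation distance between the mixtures is at most $(E_0\mathcal L^2-1)^{1/2}+o(1)$, which is below $\eta$ for small $\epsilon_1$. The priors give mass tending to one to $H_0$ and $H_1(c\epsilon_1\rho_n)$, respectively. The theorem follows. ∎

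### B.4 Proof of Corollary 3.1

The first statement combines Theorems 3.1 and 3.2. If $g$ is disclosed, use the test of regime I with $\hat g=g$. Then (16) holds trivially, and the rest of Section B.2 is unchanged. The lower bound of regime I uses the fixed first stage $g_0$ and places no restriction on $\tau$. So the rate is $n^{-2s/(4s+q)}$.

If $4s+q<4+2\tau$, then both $1/(2+\tau)$ and $(4+\tau+d)/\{(2+\tau)(4s+q+d)\}$ are strictly smaller than $2/(4s+q)$. This proves the last statement. ∎

### B.5 Proof of Theorem 4.1

Use the submodel of Section B.3 with the Gaussian prior for $g$, that is, with the $b$ and $\sigma$ of regime II. Steps 1 and 3 of that section apply to this prior for every $\tau$. As alternative take
$$\lambda(t)=\rho\cos(\omega t_1),\qquad\omega=C_5\log n/\bar r_n,\qquad\rho=c\,\omega^{-s}.$$
Then $\lambda\in C^s(L)$ and $\|\lambda\|_*\ge c\rho$.

Generate the additional sample by (20), so that $\hat g$ is a function of $\mathcal D$. Given $\mathcal D$, the $\xi_k$ are independent $N(S_k/2,I_q/2)$. Hence $\delta(w)=\hat g(w)-g(w)$ is $N(u(w),v(w)I_q)$, with $v(w)\asymp\sigma^2$. Its values at points more than $Cb$ apart are independent. With probability tending to one, $\sup|u|\le C$ and $\sup|\delta|\le C$. Choose $C_5$ so that $v(w)\omega^2\ge4\log n$ for all $w$.

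Let $f$ be the density of $e$. Given $\mathcal D$ and $g$, the pair $(Y,\hat e)$ has density $\{f_0(t)+yf_1(t)\}/2$ under the alternative and $f_0(t)/2$ under $H_0$, where
$$f_0(t)=\int f(t+\delta(w))dw,\qquad f_1(t)=\int(f\lambda)(t+\delta(w))dw .$$
The $\chi^2$ divergence of one observation is $\int f_1^2/f_0$. If $\sup|\delta|\le C$, then $f_0(t)\ge c\exp(-2|t|^2/3)$.

Let $f_\zeta$ be the standard normal density and let $G\sim N(0,vI_q)$. Gaussian integration gives
$$|Ef_\zeta(x+G)\exp(\mathrm i\omega G_1)|^2\le C\exp\Big(-\frac{|x|^2+v\omega^2}{1+v}\Big),\qquad Ef_\zeta(x+G)^2\le C\exp\Big(-\frac{|x|^2}{1+2v}\Big).$$
The density $f$ is an average of bounded shifts of $f_\zeta$. So the first bound controls the conditional mean of $f_1(t)$. The second, together with independence at distance $Cb$, controls its conditional variance. If $\sup|u|\le C$, we obtain for large $n$
$$E[f_1(t)^2\mid\mathcal D]\le C\rho^2(n^{-2}+b^d)\exp(-3|t|^2/4).$$

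It follows that $n\int f_1^2/f_0=O_P(nb^d\rho^2)=O_P(1/\log n)$, where we used $s\ge1$. Given $(\mathcal D,g)$, the total variation distance between the two laws of the $n$ pairs therefore tends to zero in probability. The law of $(\mathcal D,g)$ is the same under both hypotheses, and the theorem follows. ∎
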